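\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Amplitude Constrained Scalar Wiretap Channel with Nearly Gaussian Eavesdropper Noise: The Worst-Case Support Size Is Quadratic}
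\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the mass points of the secrecy-capacity-achieving input of a scalar wiretap channel with amplitude constraint $\sfR$. The legitimate receiver has Gaussian noise of variance $\sigma_1^2$, and the eavesdropper sees the legitimate output plus an independent noise $W$. For Gaussian $W$, Favano, Barletta and Dytso gave an upper bound of order $\sfR^2/\sigma_1^2$, with a coefficient larger than $45$. We show that their exponent cannot be improved by any bound that tolerates a small total variation error in the law of $W$, and we find the best coefficient. Specifically, over any total variation ball of fixed radius in $(0,1)$ around a Gaussian law, the largest support size is $(\frac14+o(1))\sfR^2/\sigma_1^2$ as $\sfR\to\infty$. The upper bound holds for every nonconstant $W$. The lower bound holds in every neighborhood of every law, with a noise that depends on $\sfR$. Moreover, a single noise law that is generic in the sense of Baire attains the coefficient $\frac14$ along a sequence of amplitudes. The order of growth for exactly Gaussian $W$ is not determined here.
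\end{abstract}

\section{Introduction}
Consider the degraded wiretap channel
\begin{align}
Y_1&=X+N,\\
Y_2&=X+N+W,
\end{align}
where $N\sim\cN(0,\sigma_1^2)$, where $W$ has law $\mu$, and where $X,N,W$ are independent real random variables. The intended user receives $Y_1$ and the eavesdropper receives $Y_2$. Under the constraint $|X|\le\sfR$, the secrecy-capacity is \cite{wyner}
\begin{equation}\label{eq:Cs}
C_s=\max_{P}F_\mu(P),\qquad F_\mu(P)=I(X;Y_1)-I(X;Y_2),
\end{equation}
where the law $P$ of $X$ ranges over the distributions on $[-\sfR,\sfR]$.

The Gaussian wiretap channel is the case $\mu=\cN(0,\sigma_2^2-\sigma_1^2)$ with $\sigma_2>\sigma_1$. For it, the bound of Favano, Barletta and Dytso \cite[Thm.~4]{FBD} (see also \cite{BD21}) on the optimal input $P^\star$ reads
\begin{equation}\label{eq:FBD}
|\supp(P^\star)|\le\left((2\rme+1)^2d^2+(d+1)^2\right)\frac{\sfR^2}{\sigma_1^2}+O(\log\sfR),\qquad d=\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}.
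\end{equation}
The starting point of \eqref{eq:FBD} is that the secrecy-density is a Gaussian convolution. This uses the Gaussianity of $N$ and the additivity of $W$, but not the Gaussianity of $W$. The law of $W$ is also the part of the model that the legitimate users are least able to verify. We therefore ask how far \eqref{eq:FBD} can be improved when this law is known only up to an arbitrarily small error in total variation. The answer is that the coefficient can be lowered to $\frac14$ and no further.

\subsection{Literature Review}
Smith \cite{smith} proved that the optimal input of the amplitude constrained point-to-point Gaussian channel has finite support. Ozel, Ekrem and Ulukus \cite{ozel} proved the same for the Gaussian wiretap channel. Dytso, Yagli, Poor and Shamai \cite{DYPS} introduced the zero counting method and obtained a bound of order $\sfR^2$ for the point-to-point channel. The bound \eqref{eq:FBD} adapts their method. Polyanskiy and Wu \cite{PW} used a related count for maximum likelihood mixtures.

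Kashyap and Krishnapur \cite{KK} constructed Gaussian mixtures with means in $[-\sfR,\sfR]$ and on the order of $\sfR^2$ modes. This is the closest earlier example that we know. It shows that one step of \cite{DYPS} is tight for general mixtures, but these mixtures are not shown to come from optimal inputs.

For optimal inputs, recent results have all been subquadratic. In the point-to-point channel, lower bounds of order $\sfR\sqrt{\log\sfR}$ and $\sfR^{4/3}$ were proved in \cite{WBD} and \cite{Firdaus}, respectively, and the preprint \cite{heat} gives an asymptotic formula of order $\sfR^{4/3}$. For the least favorable prior of a bounded normal mean, which corresponds to $\sigma_2\downarrow\sigma_1$, a lower bound of order $\sfR\sqrt{\log\sfR}$ appears in \cite{BD26}. These results might suggest that the exponent in \eqref{eq:FBD} is only an artifact of zero counting. We are not aware of an earlier channel of the form above whose optimal input has quadratically many points.

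The other main topic of \cite{FBD}, the low amplitude regime, relied on a sign change conjecture. That conjecture was proved by Liu, Xu and Xu \cite{LXX}, and it plays no role here.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:prelim} collects the optimality conditions and two classical tools. Section~\ref{sec:main} states the results. Theorem~\ref{thm:upper} is the upper bound with coefficient $\frac14$ for every nonconstant $W$ and large $\sfR$. Theorem~\ref{thm:lower}, the main result, is a matching example in every total variation neighborhood and for every large $\sfR$. Theorem~\ref{thm:generic} shows that a generic fixed noise attains the bound along a sequence of amplitudes.

These theorems are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:generic}, with three lemmas deferred to the appendices. Section~\ref{sec:concl} lists open questions.

\subsection{Notation}
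Logarithms are natural. We write $\phi_\sigma$ for the pdf of $\cN(0,\sigma^2)$ and set $\phi=\phi_1$. Differential entropy is $h$, relative entropy is $\sfD$, and $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The point mass at $x$ is $\delta_x$, convolution is $*$, and $a_+=\max\{a,0\}$. The Fourier transform is $\hat u(\omega)=\int u(y)\rme^{-i\omega y}\rmd y$, and likewise for measures. A complex variable $z$ is written as $z=x+it$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normalization}
Dividing all signals by $\sigma_1$, we assume that $\sigma_1=1$ unless $\sigma_1$ is displayed. An input $P$ then induces the legitimate output pdf $f_P=\phi*P$, which satisfies $\phi(|y|+\sfR)\le f_P(y)\le1$. Inputs carry the weak topology, in which they form a compact set. The map $P\mapsto f_P$ is injective, and it is continuous into $L^1$ by Scheff\'e's lemma. Noise laws carry the total variation metric.

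\begin{definition}
$K(\mu,\sfR)$ is the smallest support size of a maximizer in \eqref{eq:Cs}.
\end{definition}

\subsection{KKT Conditions}
The secrecy-density of an input $P$ is
\begin{equation}
\Xi(x)=\sfD(f_{\delta_x}\|f_P)-\sfD(\mu*f_{\delta_x}\|\mu*f_P),\qquad x\in\bbR.
\end{equation}
Recall the compensation identity $\bbE[\sfD(P_{Y|X}\|Q)]=I(X;Y)+\sfD(P_Y\|Q)$. Applied to both outputs, it gives, for every compactly supported law $P'$,
\begin{equation}\label{eq:comp}
\int\Xi\,\rmd P'=F_\mu(P')+\sfD(f_{P'}\|f_P)-\sfD(\mu*f_{P'}\|\mu*f_P).
\end{equation}
The next lemma is standard for Gaussian $W$ \cite{ozel,LXX}.

\begin{lemma}\label{lem:KKT}
The map $(\mu,P)\mapsto F_\mu(P)$ is continuous. If $P$ maximizes $F_\mu$, then $\Xi\le C_s$ on $[-\sfR,\sfR]$, with equality $P$-almost everywhere.
\end{lemma}
\begin{IEEEproof}
Let $(\mu_j,P_j)\to(\mu,P)$. Cut $[-\sfR,\sfR]$ into finitely many intervals of length at most $\delta$, at points that are not atoms of $P$, and let $\hat X$ be the interval that contains $X$. For every input and noise, and for $l=1,2$,
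\begin{equation}
0\le I(X;Y_l)-I(\hat X;Y_l)\le I(X;Y_1|\hat X)\le\delta^2/2.
\end{equation}
The laws of $(\hat X,Y_l)$ converge in total variation by Scheff\'e's lemma. Since $\hat X$ has a finite alphabet, $I(\hat X;Y_l)$ converges too. Letting $\delta\to0$ proves continuity.

Next, apply \eqref{eq:comp} to $P'=(1-\tau)P+\tau\delta_x$. The bounds on $f_P$ give $\chi^2(f_{\delta_x}\|f_P)<\infty$, so the two divergences are $O(\tau^2)$. Optimality therefore forces $\Xi(x)\le C_s$. Finally, $\int\Xi\,\rmd P=C_s$.
\end{IEEEproof}

\subsection{Two Classical Tools}
The first tool is the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}. It states that a set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

The second is the Poisson--Jensen inequality \cite{koosis}. If $\varphi$ is entire and $|\varphi|\le1$ in the upper half-plane, then
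\begin{equation}\label{eq:PJ}
\log|\varphi(i)|\le\frac1\pi\int_\bbR\frac{\log|\varphi(\omega)|}{1+\omega^2}\rmd\omega.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{An Upper Bound for Every Nonconstant Noise}
Let $W'$ be an independent copy of $W$. If $W$ is not constant, then
\begin{equation}\label{eq:nondeg}
\bbP[d_0\le|W-W'|\le d_1]\ge p
\end{equation}
for some $0<d_0<d_1<\infty$ and $p>0$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:nondeg}. There are $C$ and $\sfR_0$, depending only on $(d_0,d_1,p)$, such that for $\sfR\ge\sfR_0$ every maximizer $P^\star$ in \eqref{eq:Cs} satisfies
\begin{equation}
|\supp(P^\star)|\le\frac{\sfR^2}{4}+C\sfR\sqrt{\log\sfR}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:upper}.
\end{IEEEproof}
No density or moment of $W$ is required. For Gaussian $W$, the theorem reduces the leading coefficient in \eqref{eq:FBD} by a factor of more than $180$.

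\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\mu_0$ be any law on $\bbR$, let $\epsilon\in(0,1)$ and let $\delta\in(0,\frac14)$. For every sufficiently large $\sfR$, there is a compactly supported law $\mu$ with $\TV(\mu,\mu_0)\le\epsilon$ such that every maximizer $P^\star$ in \eqref{eq:Cs} satisfies
\begin{equation}
|\supp(P^\star)\cap[-1,1]|\ge\left(\frac14-\delta\right)\sfR^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:lower}.
\end{IEEEproof}
Thus almost all the points allowed by Theorem~\ref{thm:upper} can occur within one noise standard deviation of the origin. Together, the two theorems answer the question of the introduction.

\begin{corollary}
For all $\sigma_2>\sigma_1>0$ and $\epsilon\in(0,1)$,
\begin{equation}
\lim_{\sfR\to\infty}\frac{\sigma_1^2}{\sfR^2}\sup\left\{K(\mu,\sfR):\TV\big(\mu,\cN(0,\sigma_2^2-\sigma_1^2)\big)\le\epsilon\right\}=\frac14.
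\end{equation}
\end{corollary}
\begin{IEEEproof}
It suffices to check that \eqref{eq:nondeg} holds uniformly over the ball. The pair $(W,W')$ can be coupled to agree with an independent pair $(W_0,W_0')$ drawn from the Gaussian law with probability at least $(1-\epsilon)^2$. Set $p=(1-\epsilon)^2/2$, and choose $d_0,d_1$ so that $|W_0-W_0'|\notin[d_0,d_1]$ with probability at most $p$.
\end{IEEEproof}

\subsection{A Fixed Noise Law}
The noise in Theorem~\ref{thm:lower} depends on $\sfR$. This dependence can be removed along a sequence of amplitudes.

\begin{theorem}\label{thm:generic}
In the total variation metric, the set of laws $\mu$ such that
\begin{equation}\label{eq:limsup}
\limsup_{\sfR\to\infty}\frac{K(\mu,\sfR)}{\sfR^2}=\frac14
\end{equation}
contains a dense countable intersection of open sets. In particular, such laws exist arbitrarily close to every Gaussian law.
\end{theorem}
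\begin{IEEEproof}
See Section~\ref{sec:generic}.
\end{IEEEproof}

\begin{rem}
Theorems~\ref{thm:lower} and~\ref{thm:generic} give no lower bound for exactly Gaussian $W$. They show that any subquadratic bound for that case fails for some laws arbitrarily close to it. The perturbation consists of rare but large outliers, and we do not control its moments. The added points may carry very little probability, so the results concern exact optimality.
\end{rem}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Let $X^\star\sim P^\star$ be optimal, let $f=f_{P^\star}$, and let $\Xi$ be its secrecy-density. Constants depend only on $(d_0,d_1,p)$, and $\sfR$ is large. As in \cite{DYPS,FBD}, we count zeros of an analytic function. We work with $\Xi$ itself, and obtain the coefficient $\frac14$ by evaluating it just outside both ends of the input interval.

\subsection{Growth of the Secrecy-Density}
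\begin{lemma}\label{lem:growth}
The function $\Xi$ has an entire extension, and $|\Xi(z)-C_s|\le C\sfR^2\rme^{t^2/2}$ for $|z|\le3\sfR$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma=\sfR^{-2}$, and write $N=N'+N''$ with independent Gaussian terms of variances $1-\gamma$ and $\gamma$. Define
\begin{equation}
\Xi_\gamma(y)=\sfD(\cN(y,\gamma)\|f)-\sfD(\mu*\cN(y,\gamma)\|\mu*f).
\end{equation}
Data processing and $f(y)\ge\phi(|y|+\sfR)$ give $0\le\Xi_\gamma(y)\le\log\sfR+(|y|+\sfR+1)^2/2$. By the compensation identity,
\begin{equation}
\bbE[\Xi_\gamma(x+N')]=\Xi(x)+I(N';N)-I(N';N+W).
\end{equation}
The difference of mutual informations is a constant in $[0,\log\sfR]$. The left-hand side is a Gaussian convolution, so it is entire, and its modulus at $z$ is at most $\rme^{t^2/(2(1-\gamma))}\bbE[\Xi_\gamma(x+N')]$. The claim follows because $\gamma t^2\le9$ and $C_s\le\sfR^2$.
\end{IEEEproof}

\subsection{The Secrecy-Density Outside the Input Interval}
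\begin{lemma}\label{lem:outside}
There are $x_+\in(\sfR,\sfR+d_1]$ and $x_-\in[-\sfR-d_1,-\sfR)$ such that $\Xi(x_\pm)-C_s\ge c\sfR^{-7}$.
\end{lemma}
\begin{IEEEproof}
Write $f^a(y)=f(y+a)$. Translating an input does not change $F_\mu$, so \eqref{eq:comp} gives
\begin{equation}\label{eq:shift}
\bbE[\Xi(X^\star-a)]-C_s=\sfD(f^a\|f)-\sfD(\mu*f^a\|\mu*f).
\end{equation}
Let $\Delta_d(a)\ge0$ denote the right-hand side when $\mu$ is replaced by the uniform law on $\{0,-d\}$. Since $\mu=\bbE[(\delta_W+\delta_{W'})/2]$, convexity of $\sfD$ shows that \eqref{eq:shift} is at least $\bbE[\Delta_{|W-W'|}(a)]$.

Fix $d\in[d_0,d_1]$. For the two-point noise, the eavesdropper's output pdf is $m=(f+f^d)/2$, and the posterior probability of the noise value $-d$ is $u=f^d/(f+f^d)$. The chain rule, followed by the inequalities of Pinsker and Jensen, gives
\begin{equation}\label{eq:pinsker}
\Delta_d(a)\ge2\left(\int m(y)|u(y)-u(y-a)|\rmd y\right)^2.
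\end{equation}
By a change of variable,
\begin{align}
\int f(y)[u(y-d)-u(y)]\rmd y&=\int f^d(y)[u(y)-u(y+d)]\rmd y\\
&=\frac12\int\frac{(f^d-f)^2}{f^d+f}\ge\frac{d^2}{4((\sfR+d)^2+1)},
\end{align}
where the inequality is Cauchy--Schwarz applied to $d=\int y(f-f^d)\rmd y$. Since $f,f^d\le2m$, the integral in \eqref{eq:pinsker} is at least $c\sfR^{-2}$ for $a=\pm d$.

The formula $(\log f)'(y)=\bbE[X^\star|Y_1=y]-y$ gives $|u'|\le(2\sfR+d)/4$. Hence $\Delta_d(\pm a)\ge c\sfR^{-4}$ whenever $|a-d|\le c\sfR^{-3}$. By \eqref{eq:nondeg} and the pigeonhole principle, there is $a\in[d_0,d_1]$ such that, with probability at least $c\sfR^{-3}$, the variable $d=|W-W'|$ lies in $[d_0,d_1]$ and is this close to $a$. Therefore $\bbE[\Xi(X^\star\pm a)]-C_s\ge c\sfR^{-7}$. Since $\Xi\le C_s$ on $[-\sfR,\sfR]$, the lemma follows.
\end{IEEEproof}

\subsection{Counting the Zeros}
Let $x_0=(x_++x_-)/2$ and $r=(x_+-x_-)/2=\sfR+O(1)$. Using the weight of the Bargmann transform \cite{bargmann}, set
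\begin{equation}
H(z)=\rme^{z^2/4}\big(\Xi(x_0+z)-C_s\big).
\end{equation}
Lemmas~\ref{lem:growth} and~\ref{lem:outside} give $|H(z)|\le C\sfR^2\rme^{|z|^2/4}$ for $|z|\le2\sfR$, and $H(\pm r)\ge c\sfR^{-7}\rme^{r^2/4}$.

Let $z_1,\dots,z_n$ be the zeros of $H$ in $(-r,r)$, listed with multiplicity, and let $\tau=\sqrt{\log\sfR}/\sfR$. On the circle $|z|^2=\rme^\tau r^2$ we have $|z^2-z_j^2|\ge\rme^\tau(r^2-z_j^2)$. The maximum principle for the entire function $H(z)H(-z)/\prod_j(z^2-z_j^2)$, used at $z=r$, yields
\begin{equation}
c\sfR^{-14}\rme^{r^2/2}\le C\sfR^4\exp\left(\frac{\rme^\tau r^2}{2}-n\tau\right).
\end{equation}
Consequently,
\begin{equation}
n\le\frac{r^2}{2}\cdot\frac{\rme^\tau-1}{\tau}+\frac{18\log\sfR+C}{\tau}\le\frac{\sfR^2}{2}+C\sfR\sqrt{\log\sfR}.
\end{equation}
By Lemma~\ref{lem:KKT} and continuity, every support point is a zero of $\Xi-C_s$. Those in $(-\sfR,\sfR)$ are local maxima, and so have multiplicity at least two. Thus $2|\supp(P^\star)|-2\le n$, which proves the theorem.

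\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We construct the input first and the noise afterwards. If, with probability $\epsilon$, the noise is spread evenly over a very long interval, then the slack in the KKT conditions is very small away from $\pm\sfR$. A small change in the objective can then give the slack nearly $\sfR^2/4$ new double zeros. We produce this change by ripples in the density of the outliers. The ripples have side effects, which a fixed point argument absorbs.

\subsection{Conventions}
After truncating $\mu_0$ and halving $\epsilon$, we may assume that $\mu_0$ is supported in an interval $[-a_0,a_0]$. Let $W_0\sim\mu_0$ and $\theta=1-\epsilon$. We will find $\mu$ of the form $\theta\mu_0+\epsilon\mu'$.

Fix $\alpha\in(0,1)$ with $\alpha^2/4>\frac14-\delta$. Let $M=\lfloor\alpha^2\sfR^2/4\rfloor$, choose distinct \emph{nodes} $x_1,\dots,x_M\in(-1,1)$, and let $Q$ be uniform on them. Set
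\begin{equation}
L=\log\sfR,\quad k=L^4,\quad\beta=\rme^{-L^7},\quad\eta=\beta^5,\quad r_j=\left(1-\frac{j(1-\alpha)}{7}\right)\sfR,
\end{equation}
so that $\sfR>r_1>\dots>r_7=\alpha\sfR$.

In this section and in the appendices, constants depend only on $(\mu_0,\epsilon,\alpha)$, and $\sfR$ is large in terms of these. We write $A\lesssim B$ if $A\le\rme^{CL^6}B$. A quantity is \emph{negligible} if its modulus is at most $\rme^{-cL^8}$. A negligible quantity is smaller than $\eta$, even after multiplication by $\rme^{CL^6}$.

A \emph{potential} is a real function $\lambda(y)=\int\rme^{i\omega y}m(\rmd\omega)$, where $m$ is a finite complex measure. Its norm is
\begin{equation}
\|\lambda\|_\star=\int\rme^{L^2|\omega|}|m|(\rmd\omega).
\end{equation}
Let $\cB$ be the set of potentials for which $m$ is supported in $[-1,1]$ and $|m|(\bbR)\le\beta$. Let $\cE$ be the set of real functions on $[-\sfR,\sfR]$ that are bounded in modulus by $\eta$ and have Lipschitz constant at most $\rme^{\sfR^2}$. Both sets are convex. They are compact under locally uniform convergence, by weak-$*$ compactness and the Arzel\`a--Ascoli theorem.

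\subsection{An Auxiliary Problem}
Define
\begin{align}
\Phi(P)&=h(f_P)-\theta h(\mu_0*f_P),\\
(\mathcal Tv)(y)&=\bbE\big[\log(\mu_0*\rme^v)(y+W_0)\big],\\
g_P&=-\log f_P+\theta\,\mathcal T\log f_P.
\end{align}
For real functions $v$ and $\bar v$, we have
\begin{equation}\label{eq:Tlip}
|\mathcal Tv-\mathcal T\bar v|(y)\le\sup_{|y'-y|\le2a_0}|v-\bar v|(y').
\end{equation}
For any two inputs $P$ and $P'$,
\begin{align}
\Phi(P')&=\int g_Pf_{P'}-\sfD(f_{P'}\|f_P)+\theta\,\sfD(\mu_0*f_{P'}\|\mu_0*f_P)\label{eq:Phi1}\\
&\le\int g_Pf_{P'}-\epsilon\,\sfD(f_{P'}\|f_P),\label{eq:Phi2}
\end{align}
where \eqref{eq:Phi2} is data processing.

Given $(b,\psi)\in\cB\times\cE$, maximize
\begin{equation}\label{eq:aux}
\Phi(P)+\int bf_P-\int\psi\,\rmd P\qquad\text{over}\quad P=(1-\eta)P_1+\eta Q,
\end{equation}
where $P_1$ is any law on $[-\sfR,\sfR]$. The objective is continuous, and it is strictly concave by \eqref{eq:Phi2}. From now on, $P$ denotes its unique maximizer. Put
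\begin{equation}
\kappa=\max_{[-\sfR,\sfR]}\big(\phi*(g_P+b)-\psi\big),\qquad s=\kappa-g_P-b.
\end{equation}
Using \eqref{eq:Phi1} as in Lemma~\ref{lem:KKT}, we obtain
\begin{equation}\label{eq:auxKKT}
\phi*s+\psi\ge0\ \text{ on }[-\sfR,\sfR],\qquad\phi*s+\psi=0\ \text{ on }\supp(P_1).
\end{equation}
By uniqueness and compactness, $P$ depends continuously on $(b,\psi)$. By dominated convergence, so does $\phi*s\in C[-\sfR,\sfR]$. The bounds below are uniform in $(b,\psi)$.

\begin{lemma}\label{lem:apriori}
We have $|\kappa|\le CL$ and, for all real $y$,
\begin{equation}\label{eq:apriori}
|\log f_P(y)|+|s(y)|\le C\big(L+(|y|-\sfR)_+^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $P'=\delta_x$ in \eqref{eq:Phi1} and \eqref{eq:Phi2}. Since $\Phi(\delta_x)=\Phi(\delta_0)$ is a constant,
\begin{equation}
\epsilon\,\sfD(f_{\delta_x}\|f_P)\le(\phi*g_P)(x)-\Phi(\delta_0)\le\sfD(f_{\delta_x}\|f_P).
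\end{equation}
Integrating the upper bound against $P_1\le2P$ and using \eqref{eq:auxKKT} gives $\kappa\le C+2I(X;Y_1)\le CL$. The lower bound then gives $\kappa\ge-C$, and $\sfD(f_{\delta_x}\|f_P)\le CL$ for all $|x|\le\sfR$.

Since $-\log f_P\ge0$, every such $x$ is within distance one of a point $y_0$ with $f_P(y_0)\ge\sfR^{-C}$. The bound $(y-X)^2\le2(y-y_0)^2+2(y_0-X)^2$ and Jensen's inequality give $f_P(y)\ge\rme^{-(y-y_0)^2}f_P(y_0)^2$. This bounds $\log f_P$, and \eqref{eq:Tlip} then bounds $s$.
\end{IEEEproof}

\begin{lemma}\label{lem:flat}
The function $s$ is analytic in a neighborhood of the rectangle $\{|x|\le r_3,\ |t|\le2L^2\}$, and $|s|\lesssim\beta^2$ on this rectangle.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:flat}.
\end{IEEEproof}
It is essential that $s$ is much smaller than $\beta$, the permitted size of $b$. This gain is what lets the fixed point argument close.

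\subsection{Inserting Zeros}
The next lemma multiplies a slightly perturbed slack by a function that vanishes at the nodes. Multiplication preserves the sign and the existing zeros, so we need no information about the location of $\supp(P_1)$.

\begin{lemma}\label{lem:insert}
There is a continuous function $T\ge0$ on $[-\sfR,\sfR]$, independent of $(b,\psi)$ and vanishing at the nodes, with the following property. For each $(b,\psi)$, there are $\psi'\in\cE$ and a potential $\lambda$ with $\|\lambda\|_\star\le\beta$ such that
\begin{equation}\label{eq:insert}
\phi*(s-\lambda)=T\cdot(\phi*s+\psi')\quad\text{on }[-\sfR,\sfR].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:insert}.
\end{IEEEproof}

\subsection{Potentials Produced by Outliers}
A \emph{ripple} is a real trigonometric polynomial $w$, with arbitrary real frequencies, such that $\frac12\le w\le\frac32$ and $\cM[w]=1$. Here $\cM[u]=\lim_{n\to\infty}\frac1n\int_0^nu$ is the mean of an almost periodic function. Define
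\begin{align}
\Psi_w(P)&=\cM\big[(w*f_P)\log(w*f_P)\big],\\
G_{w,P}(y)&=\cM\big[w(\cdot)\log(w*f_P)(y+\cdot)\big].
\end{align}
As we verify below, outliers with density proportional to $w$ on a long interval add a multiple of $\Psi_w$ to the secrecy rate. Fubini's theorem and the log-sum inequality give
\begin{equation}\label{eq:Psi}
\Psi_w(P')\le\int G_{w,P}f_{P'}+\sfD(f_{P'}\|f_P),\quad\text{with equality for }P'=P.
\end{equation}
Let $\cG(P)$ be the closure in $C[-\sfR,\sfR]$ of the set of finite sums
\begin{equation}\label{eq:G}
\sum_j\pi_j\,\phi*G_{w_j,P},\qquad\pi_j\ge0,\quad\sum_j\pi_j\le\frac\epsilon2,
\end{equation}
where the $w_j$ are ripples. This set is convex. Since $|G_{w,P}-G_{w,P'}|\le3\|f_P-f_{P'}\|_1$ for every ripple, the map $P\mapsto\cG(P)$ has a closed graph.

\begin{lemma}\label{lem:synth}
Let $P$ solve \eqref{eq:aux}. For every potential $\lambda$ with $\|\lambda\|_\star\le\beta$, there is $b'\in\cB$ such that $\phi*(\lambda+b')\in\cG(P)$.
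\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:synth}.
\end{IEEEproof}

\subsection{The Fixed Point}
To each $(b,\psi)$, with its $P$ and $s$, assign the set
\begin{equation}
\Gamma(b,\psi)=\big\{(b',\psi')\in\cB\times\cE:\ \phi*(s+b')-T\cdot(\phi*s+\psi')\in\cG(P)\big\}.
\end{equation}
This set is convex, and it is nonempty by Lemmas~\ref{lem:insert} and~\ref{lem:synth}. The graph of $\Gamma$ is closed, because $P$ and $\phi*s$ vary continuously and $\cG$ has a closed graph. Hence there is a pair with $(b,\psi)\in\Gamma(b,\psi)$.

Fix this pair and its input $P$. Since $s+b=\kappa-g_P$, there is $U\in\cG(P)$ such that $\kappa-\phi*g_P-U=T\cdot(\phi*s+\psi)$. The right-hand side is nonnegative. It vanishes on $\supp(P_1)$ by \eqref{eq:auxKKT}, and at the nodes because $T$ does. Therefore,
\begin{equation}\label{eq:finalKKT}
\phi*g_P+U\le\kappa\ \text{ on }[-\sfR,\sfR],\quad\text{with equality on }\supp(P).
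\end{equation}

\subsection{Construction of the Noise}
Choose disjoint open subintervals of $(-1,1)$ around the nodes. The inputs that give zero mass to at least one of these intervals form a compact set, which does not contain $P$. By Pinsker's inequality, there is $\tau>0$ such that every input $P'$ in this set satisfies
\begin{equation}\label{eq:sep}
\sfD(f_{P'}\|f_P)>6\tau/\epsilon.
\end{equation}
Choose a sum \eqref{eq:G} within $\tau$ of $U$, and set $F_\infty=\Phi+\sum_j\pi_j\Psi_{w_j}$. From \eqref{eq:Phi1}, \eqref{eq:Phi2}, \eqref{eq:Psi} and \eqref{eq:finalKKT}, for every input $P'$,
\begin{equation}\label{eq:stab}
F_\infty(P)\ge\kappa-\tau,\qquad F_\infty(P')\le\kappa+\tau-\frac\epsilon2\sfD(f_{P'}\|f_P).
\end{equation}

Append the ripple $w\equiv1$ with weight $\epsilon-\sum_j\pi_j$. This leaves $F_\infty$ unchanged and makes the weights sum to $\epsilon$. For $j\ge1$, let $\mu_{j,n}$ be the law with density $w_j\one_{[0,n]}/Z_{j,n}$, translated by $jn^2$, where $Z_{j,n}=\int_0^nw_j=n+O(1)$. Define
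\begin{equation}
\mu^{(n)}=\theta\mu_0+\sum_j\pi_j\mu_{j,n}.
\end{equation}
We let $n\to\infty$ with everything else fixed. All the following estimates are uniform in the input $P'$.

The function $(w_j\one_{[0,n]})*f_{P'}$ differs from $(w_j*f_{P'})\one_{[0,n]}$ by an error with Gaussian decay in the distance from $\{0,n\}$. Hence
\begin{align}
h(\mu_{j,n}*f_{P'})-\log Z_{j,n}&=-\frac1n\int_0^n(w_j*f_{P'})\log(w_j*f_{P'})+O(1/n)\\
&=-\Psi_{w_j}(P')+o(1).
\end{align}
The last step is uniform because $w_j*f_{P'}$ ranges over a compact set of trigonometric polynomials with fixed frequencies.

The mixture component of $\mu^{(n)}$ can be identified from $Y_2$ with error probability $o(1)$. By Fano's inequality, $h(\mu^{(n)}*f_{P'})$ is therefore the weighted average of the component entropies, plus the entropy of the weights, plus $o(1)$. It follows that
\begin{equation}
F_{\mu^{(n)}}(P')=F_\infty(P')+\gamma_n+o(1),
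\end{equation}
where $\gamma_n$ does not depend on $P'$.

For large $n$, every maximizer $P^\star$ of $F_{\mu^{(n)}}$ thus has $F_\infty(P^\star)\ge F_\infty(P)-\tau$. By \eqref{eq:stab}, $\sfD(f_{P^\star}\|f_P)\le6\tau/\epsilon$. By \eqref{eq:sep}, $P^\star$ has a support point in each of the $M\ge(\frac14-\delta)\sfR^2$ intervals. Since $\TV(\mu^{(n)},\mu_0)\le\epsilon$, Theorem~\ref{thm:lower} follows.

\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}
For fixed $\sfR$ and $n$, the inputs with at most $n$ support points form a compact set. By the continuity in Lemma~\ref{lem:KKT}, a limit of maximizers along a convergent sequence of noise laws is a maximizer for the limit law. Hence $\{\mu:K(\mu,\sfR)\le n\}$ is closed. It follows that
\begin{equation}
\mathcal U_j=\bigcup_{\sfR\ge j}\left\{\mu:K(\mu,\sfR)>\left(\frac14-\frac1j\right)\sfR^2\right\}
\end{equation}
is open. It is dense by Theorem~\ref{thm:lower}. The total variation metric is complete, so $\bigcap_j\mathcal U_j$ is dense by Baire's theorem.

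On this intersection, the limit superior in \eqref{eq:limsup} is at least $\frac14$. The intersection contains no point mass, since $K=1$ for a constant noise. Theorem~\ref{thm:upper} then gives the reverse inequality.

\section{Conclusion}\label{sec:concl}
We have determined the asymptotic worst-case support size over total variation neighborhoods of the Gaussian eavesdropper noise in the scalar channel. In this class the exponent of \cite{FBD} is exact, and the best coefficient is $\frac14$. The coefficient depends neither on the eavesdropper's noise variance nor on the radius of the neighborhood.

Several questions remain. We do not know whether one fixed noise can have quadratic growth at all large amplitudes, rather than along a sequence. It would also be useful to know whether a shape constraint on $W$, such as log-concavity, rules out quadratic growth. Finally, the corresponding problem for the number of shells in the vector channel is not treated here.

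\appendices

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
We test the KKT conditions against a localized difference between the input and a smooth profile. Firdaus, Barletta and Dytso \cite{Firdaus} used a weighted estimate of this kind to prove flatness of the point-to-point output. Here we must also handle $\mathcal T$ and $b$, and we conclude with the hole-filling device of Widman \cite{widman}.

\subsection{A Comparison Profile}
Let $v=\log f_P+\kappa/\epsilon$, so that $s=v-\theta\mathcal Tv-b$. If $b(y)=\int\rme^{i\omega y}m(\rmd\omega)$, define the real functions
\begin{equation}
u(y)=\int\frac{\rme^{i\omega y+\omega^2/2}}{1-\theta|\hat\mu_0(\omega)|^2}m(\rmd\omega),\qquad\bar v=\log(1+\phi*u),\qquad\bar s=\bar v-\theta\mathcal T\bar v-b.
\end{equation}
In the strip $|t|\le2L^2$ we have $|u|,|\phi*u|\lesssim\beta$. When the logarithms in $\bar v-\theta\mathcal T\bar v$ are expanded, the linear terms add up to $b$. Hence
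\begin{equation}\label{eq:sbar}
|\bar s(z)|\lesssim\beta^2,\qquad|t|\le2L^2.
\end{equation}
Set
\begin{equation}
\nu=\rme^{\kappa/\epsilon}P-(1+u(x))\rmd x,\qquad q=\phi*\nu=\rme^v-\rme^{\bar v}.
\end{equation}
By Lemma~\ref{lem:apriori}, $|\nu|$ gives mass at most $\sfR^C$ to every unit interval. So $q$ is entire and $|q(z)|\le\sfR^C\rme^{t^2/2}$.

Define $E=(v-\bar v)q\ge0$ and $J(r)=\int_{-r}^rE$. On $[-\sfR,\sfR]$ we have $|v|\le CL$ and $\frac12\le\rme^{\bar v}\le2$. Thus $J(\sfR)\le\sfR^C$ and, on this interval,
\begin{equation}\label{eq:compare}
|v-\bar v|\le CL\min\{1,|q|\},\qquad E\ge c|q|\min\{1,|q|\}.
\end{equation}
By Cauchy--Schwarz, for every interval $I\subseteq[-\sfR,\sfR]$,
\begin{equation}\label{eq:L1}
\int_I|q|\le C\int_IE+C\left(|I|\int_IE\right)^{1/2}.
\end{equation}

\subsection{A Local Bound}
Let $\Theta(z)=\rme^{-z^2/2}\sin(kz)/(\pi z)$. Then $|\Theta(z)|\le k\rme^{k|t|+t^2/2}\phi(x)$ and $\hat\Theta=\one_{[-k,k]}*\phi$. In particular, $0\le1-\hat\Theta\le\rme^{-k^2/8}$ on $[-k/2,k/2]$.

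The function $q$ is a potential. Its measure is the sum of a density bounded by $\sfR^C\rme^{-\omega^2/2}$ and a measure of total variation at most $2$ on $[-1,1]$. Splitting the frequencies at $k/2$ shows that $q(z)-\int\Theta(z-y)q(y)\rmd y$ is negligible for $|t|\le2L^2$. The part of the integral with $|y-x|>k$ is also negligible. Therefore,
\begin{equation}\label{eq:local}
|q(z)|\le k\rme^{k|t|+t^2/2}\int_{x-k}^{x+k}|q|+\eta,\qquad|t|\le2L^2.
\end{equation}

\subsection{Testing the KKT Conditions}
Fix $r$ with $[r-4k^3,r+4k^3]\subseteq[r_2,r_1]$, and put
\begin{equation}
\cA_j=\{y:\big||y|-r\big|\le jk^3\},\qquad J_\pm=J(r\pm4k^3),\qquad\bar q=\sup_{\cA_3}|q|.
\end{equation}
By \eqref{eq:local} with $t=0$ and \eqref{eq:L1},
\begin{equation}\label{eq:qbar1}
\bar q\le L^C\left(J_+-J_-+\sqrt{J_+-J_-}\right)+\eta,
\end{equation}
and consequently
\begin{equation}\label{eq:qbar2}
\bar q\min\{1,\bar q\}\le L^C(J_+-J_-)+\eta.
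\end{equation}

Let $\chi=\one_{[-r,r]}*\phi_{k^2}$ and $\varrho=\phi*(\chi\nu)-q\one_{[-r,r]}$. We have $|\chi-\one_{[-r,r]}|(x)\le\rme^{-(|x|-r)^2/(2k^4)}$. Splitting the convolution at $|x-y|=\big||y|-r\big|/2$ gives
\begin{equation}\label{eq:rho1}
|\varrho(y)|\le\sfR^C\rme^{-(|y|-r)^2/(8k^4)},\qquad y\notin\cA_2.
\end{equation}
For $y\in\cA_2$ we use the identity
\begin{equation}
(\phi*(\chi\nu))(y)=\frac1{2\pi}\int\hat\chi(\xi)\,\rme^{i\xi y-\xi^2/2}q(y+i\xi)\rmd\xi,
\end{equation}
in which $|\hat\chi(\xi)|\le2\min\{\sfR,1/|\xi|\}\rme^{-k^4\xi^2/2}$. The range $|\xi|>1/k$ is negligible. On the remaining range, \eqref{eq:local} gives $|q(y+i\xi)|\le Ck^2\bar q+\eta$. Hence
\begin{equation}\label{eq:rho2}
|\varrho(y)|\le L^C(\bar q+\eta),\qquad y\in\cA_2.
\end{equation}

By \eqref{eq:auxKKT}, $\phi*s\ge-\eta$ on $[-\sfR,\sfR]$ and $\phi*s\le\eta$ on $\supp(P_1)$. By \eqref{eq:apriori}, the part $\eta Q$ of $P$ contributes at most $CL\eta$ to $\int\chi\,(\phi*s)\rmd P$, and $\int_{|x|>\sfR}\chi|\phi*s|$ is negligible. Therefore,
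\begin{align}
\sfR^C\eta&\ge\int\chi\,(\phi*s)\,\rmd\nu=\int s\,\big(\phi*(\chi\nu)\big)\\
&=\int_{-r}^r(s-\bar s)q+\int(s-\bar s)\varrho+\int\bar s\,\big(q\one_{[-r,r]}+\varrho\big).\label{eq:three}
\end{align}
We estimate the three terms in turn.

For the first term, let $\Lambda=\log\big((\mu_0*\rme^v)/(\mu_0*\rme^{\bar v})\big)$. Then
\begin{align}
\int_{-r}^r(s-\bar s)q&=J(r)-\theta\int\Lambda\cdot\big(\mu_0*(q\one_{[-r,r]})\big)\\
&\ge\epsilon J(r)-CL\,\bar q\min\{1,\bar q\}.\label{eq:first}
\end{align}
To see \eqref{eq:first}, note that $(a,a')\mapsto(a-a')\log(a/a')$ is jointly convex. On $|y|\le r-a_0$ the integrand is therefore at most $\mu_0*E$, whose integral there is at most $J(r)$. The rest of the integrand is supported on $\big||y|-r\big|\le a_0$, where \eqref{eq:compare} applies.

For the second term, \eqref{eq:Tlip} and \eqref{eq:compare} give $|s-\bar s|\le CL\min\{1,\bar q\}$ on $\cA_2$. By \eqref{eq:apriori}, \eqref{eq:rho1} and \eqref{eq:rho2}, its modulus is at most $L^C(\bar q\min\{1,\bar q\}+\eta)$.

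The modulus of the third term is $\lesssim\beta^2(\sqrt{J_+}+\eta)$. This follows from \eqref{eq:sbar}, \eqref{eq:L1}, \eqref{eq:qbar1}, \eqref{eq:rho1} and \eqref{eq:rho2}, together with $J_+\le\sfR^C\sqrt{J_+}$.

\subsection{Iteration}
Inserting these estimates and \eqref{eq:qbar2} into \eqref{eq:three}, we arrive at
\begin{equation}
\epsilon J_-\le L^C(J_+-J_-)+\rme^{CL^6}\big(\beta^2\sqrt{J_+}+\eta\big).
\end{equation}
Collecting the terms in $J_-$ and applying Young's inequality to the square root gives
\begin{equation}
J_-\le(1-L^{-C})J_++\rme^{CL^6}\beta^4.
\end{equation}
This inequality can be applied at least $c\sfR/k^3$ times between $r_1$ and $r_2$. Since $J(r_1)\le\sfR^C$, we obtain $J(r_2)\lesssim\beta^4$.

By \eqref{eq:L1} and \eqref{eq:local}, $|q|\lesssim\beta^2$ for $|x|\le r_2-k$ and $|t|\le2L^2$. There the entire function $\rme^v=1+\phi*u+q$ is within $o(1)$ of one. So $v$ and $\mathcal Tv$ are analytic near the rectangle of the lemma, and they differ from $\bar v$ and $\mathcal T\bar v$ by $\lesssim\beta^2$ on it. The lemma now follows from \eqref{eq:sbar}.

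\section{Proof of Lemma~\ref{lem:insert}}\label{app:insert}

\subsection{A Frequency Decomposition}
Let $\chi_0=\one_{[-r_4,r_4]}*\phi$ and $s_0=\chi_0s$, and note that $|\chi_0(z)|\le\rme^{t^2/2}\chi_0(x)$. In the integral for $\hat s_0(\omega)$, move the segment $[-r_3,r_3]$ to height $-2L^2\,\mathrm{sign}(\omega)$. By \eqref{eq:apriori} and Lemma~\ref{lem:flat}, the real tails and the vertical sides contribute at most $\rme^{-c\sfR^2}$, and the horizontal side contributes $\lesssim\beta^2\rme^{-2L^2|\omega|}$. Hence $|\hat s_0|\le1$ everywhere, and
\begin{equation}
|\hat s_0(\omega)|\lesssim\beta^2\rme^{-2L^2|\omega|},\qquad|\omega|\le2\sfR.
\end{equation}
Let $s_1$ and $s_2$ be the parts of $s_0$ with frequencies $|\omega|\le k$ and $k<|\omega|\le2\sfR$, respectively. They are potentials with $\|s_1\|_\star,\|s_2\|_\star\lesssim\beta^2$. Put $S_1=\phi*s_1$, $S_2=\phi*s_2$ and $S_3=\phi*s-S_1-S_2$. Then $S_2$ is negligible on $\bbR$, and $|S_3|\le CL$ on $[-\sfR,\sfR]$. Moreover,
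\begin{align}
|S_1(z)|&\le\|s_1\|_\star\,\rme^{t^2/2-(|t|-k)_+^2/2}\le\rme^{k|t|},&&z\in\mathbb C,\label{eq:S1}\\
|S_3(z)|&\le\rme^{t^2/2-c\sfR^2},&&|z|\le r_5.\label{eq:S3}
\end{align}
Here \eqref{eq:S1} comes from maximizing $|\omega t|-\omega^2/2$ over $|\omega|\le k$. For \eqref{eq:S3}, write $S_3$ as $\phi*((1-\chi_0)s)$ plus the part of $\phi*s_0$ with frequencies $|\omega|>2\sfR$. The first is small because $r_4-r_5\ge c\sfR$, and the second because $|\omega|-|t|\ge\sfR$.

Let $\sigma=\sfR^{1/4}$, $\zeta=\exp(-\sfR^{5/4})$ and $\rho=2\sqrt M\le r_7$. Define
\begin{equation}
T_0=1-\one_{[-r_6,r_6]}*\phi_\sigma,\qquad H=T_0S_1+S_3.
\end{equation}
We have $|T_0(z)|\le\rme^{t^2/(2\sigma^2)}T_0(x)$, and the same inequality holds for $1-T_0$. Since $k\le\sigma$,
\begin{equation}\label{eq:room}
\frac{t^2}{2\sigma^2}-\frac{(|t|-k)_+^2}{2}\le1-\frac{(|t|-k)_+^2}{4}.
\end{equation}
Also, $T_0(x)\le\exp(-c\sfR^{3/2})$ for $|x|\le\rho+1$. Together with \eqref{eq:S1} and \eqref{eq:S3}, these facts give
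\begin{equation}\label{eq:H}
|H(z)|\le\zeta^2\rme^{t^2/2},\qquad|z|\le\rho+1.
\end{equation}

\subsection{Interpolation at the Nodes}
Define
\begin{equation}
\Omega(z)=\rho^{-2M}\rme^{(\rho^2-z^2)/4}\prod_{j=1}^M(z-x_j)^2.
\end{equation}
From $2M=\rho^2/2$, $|z|-1\le|z-x_j|\le|z|+1$ and $\log a\le a-1$, we obtain
\begin{align}
|\Omega(z)|&\le\rme^{t^2/2+\sfR/2-(|z|-\rho)^2/4},&&z\in\mathbb C,\label{eq:Om1}\\
|\Omega(z)|&\ge\rme^{t^2/2-2\sfR},&&\rho-1\le|z|\le\rho+1.\label{eq:Om2}
\end{align}
The coefficient $\frac14$ arises here: the radius $\rho=2\sqrt M$ has to stay below $\sfR$.

Write $H/\Omega=V+B$, where $V$ is the sum of the principal parts at the nodes and $B$ is entire. Both are real on $\bbR$. Apply Cauchy's formula to $H/\Omega$, on the circle of radius $\rho-1$ for $V$ and on the circle of radius $\rho+1$ for $B$. By \eqref{eq:H} and \eqref{eq:Om2},
\begin{equation}\label{eq:VB}
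|V(z)|\le\zeta^{3/2}\ \text{ for }|z|\ge\rho,\qquad|B(z)|\le\zeta^{3/2}\ \text{ for }|z|\le\rho.
\end{equation}
The new slack and the multiplier are
\begin{align}
\tilde S&=H-\Omega V+\zeta\Omega S_1=\Omega\cdot(B+\zeta S_1),\\
T(x)&=\min\{1,(|x|-\rho+1)_+\}\,T_0(x)+\zeta\Omega(x).
\end{align}
The function $T$ is continuous and nonnegative, does not depend on $(b,\psi)$, and vanishes exactly at the nodes.

\subsection{The Potential $\lambda$}
We have $\phi*s-\tilde S=S_2+Z$, where
\begin{equation}
Z=(1-T_0)S_1+\Omega V-\zeta\Omega S_1.
\end{equation}
The function $Z$ is entire, is real on $\bbR$, and has Gaussian decay in every horizontal strip. A contour shift gives $|\hat Z(\omega)|\le\rme^{-\omega^2}\int|Z(x-i\omega)|\rmd x$. Thus $Z=\phi*\lambda_0$, where $\hat\lambda_0(\omega)=\rme^{\omega^2/2}\hat Z(\omega)$, and
\begin{equation}
\|\lambda_0\|_\star\le\iint|Z(x+it)|\,\rme^{-t^2/2+L^2|t|}\,\rmd x\,\rmd t,
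\end{equation}
provided that this integral is finite. By \eqref{eq:S1} and \eqref{eq:room}, the first term of $Z$ contributes at most
\begin{equation}
2\sfR\|s_1\|_\star\int\rme^{1-(|t|-k)_+^2/4+L^2|t|}\rmd t\lesssim\beta^2.
\end{equation}
For the second term, use $\Omega V=H-\Omega B$ when $|z|\le\rho$. Then \eqref{eq:H}, \eqref{eq:Om1} and \eqref{eq:VB} give $|\Omega V|\le\zeta\rme^{t^2/2-(|z|-\rho)_+^2/4}$ everywhere. For the third term, use \eqref{eq:Om1} and $|S_1|\le\rme^{k|t|}$. These two terms contribute at most $\zeta\rme^{Ck\sfR}$, which is negligible.

Hence $\lambda=s_2+\lambda_0$ satisfies $\phi*(s-\lambda)=\tilde S$ and $\|\lambda\|_\star\lesssim\beta^2$. In particular, $\|\lambda\|_\star\le\beta$.

\subsection{The Function $\psi'$}
Define $\psi'=\tilde S/T-\phi*s$, extended by continuity at the nodes. Then \eqref{eq:insert} holds, and it remains to show that $\psi'\in\cE$.

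For $|x|\le\rho$, the bounds $T_0\le\zeta^2$ and \eqref{eq:Om2} give $T=\zeta\Omega\cdot(1+O(\zeta^{1/2}))$. By \eqref{eq:VB}, $\psi'=-S_2-S_3+O(\zeta^{1/2})$, which is negligible.

For $\rho\le|x|\le\sfR$, we have $\tilde S=TS_1+S_3-\Omega V$, and so
\begin{equation}
\psi'=-S_2+S_3\left(\frac1T-1\right)-\frac{\Omega V}{T}.
\end{equation}
The last term has modulus at most $\zeta^{1/2}$. If $|x|\le r_5$, the middle term is negligible by \eqref{eq:S3}, since $T\ge T_0\ge\exp(-\sfR^{3/2})$. If $|x|\ge r_5$, it is negligible because $|S_3|\le CL$ and $|T-1|\le\exp(-c\sfR^{3/2})+\zeta\rme^{\sfR/2}$. Thus $|\psi'|\le\eta$.

Finally, for $|x|\le\rho-1$ we have $\tilde S/T=B/\zeta+S_1$, whose derivative is at most $C$ in modulus by Cauchy's estimate. On the rest of $[-\sfR,\sfR]$, the function $T$ is $C$-Lipschitz and at least $\exp(-\sfR^{3/2})$. By \eqref{eq:apriori}, the functions $\phi*s$ and $\tilde S=\phi*(s-\lambda)$ and their derivatives are bounded by $CL$ on $[-\sfR,\sfR]$. The Lipschitz constant of $\psi'$ is therefore at most $\exp(3\sfR^{3/2})\le\rme^{\sfR^2}$.

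\section{Proof of Lemma~\ref{lem:synth}}\label{app:synth}
Write $f=f_P$. Gaussian noise almost erases a high frequency of a ripple. However, the logarithm in $G_{w,P}$ regenerates that frequency as a harmonic of low frequencies, at a loss that is only exponential in the frequency.

\subsection{Low Frequencies That Survive}
For $X\sim P$, the entire function $\varphi(z)=\bbE[\rme^{iz(\sfR-X)}]$ is bounded by one in the upper half-plane. Since $\phi(y)\le\rme^{-y}$, Lemma~\ref{lem:apriori} gives $\varphi(i)\ge f(\sfR)\ge\sfR^{-C}$. Moreover, $|\hat f(\omega)|=\rme^{-\omega^2/2}|\varphi(\omega)|$. By \eqref{eq:PJ} and Markov's inequality, there is a constant $C_1$ such that
\begin{equation}\label{eq:good}
|\hat f(\omega)|\ge\sfR^{-C_1}
\end{equation}
for all $\omega\in[0,1]$ outside a set of measure at most $\frac18$.

\subsection{Producing One Frequency}
Fix $\omega>1$ and let $n=\lceil\omega\rceil$. Since $\omega/n\in(\frac12,1]$, we can write $\omega/n=\omega_1+\omega_2$ with $\omega_1,\omega_2\in(0,1)$ both satisfying \eqref{eq:good}. Let $a=\sfR^{-C_1}/8$ and
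\begin{equation}
w_0(y)=1-a\sum_{j=1}^2\mathrm{Re}\,\frac{\rme^{i\omega_jy}}{\hat f(\omega_j)}.
\end{equation}
Then $|w_0-1|\le\frac14$ and
\begin{equation}
\log(w_0*f)(y)=-\sum_{l\ge1}\frac{a^l}{l}(\cos\omega_1y+\cos\omega_2y)^l.
\end{equation}
Every power in this series has nonnegative Fourier coefficients. Denote the coefficient of $\log(w_0*f)$ at $\omega=n\omega_1+n\omega_2$ by $-A$. Keeping only the term $l=2n$, we find
\begin{equation}
1\ge A\ge\frac1{2n}\binom{2n}{n}\left(\frac a2\right)^{2n}\ge\left(\frac a2\right)^{2n}.
\end{equation}

For $\xi\in\{\pm1,\pm i\}$, the function $w_\xi(y)=w_0(y)+\frac A8\mathrm{Re}(\xi\rme^{i\omega y})$ is a ripple, and $|\log(w_\xi*f)-\log(w_0*f)|\le A/4$. The coefficient of $\log(w_\xi*f)$ at $\omega$ is therefore $-A(1+\gamma_\xi)$, with $|\gamma_\xi|\le\frac14$.

At each frequency, the coefficient of $G_{w,P}$ is the coefficient of $\log(w*f)$ times the conjugate coefficient of $w$. Hence
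\begin{equation}
G_{w_\xi,P}(y)=-\frac{A^2}{8}\mathrm{Re}\big(\bar\xi(1+\gamma_\xi)\rme^{i\omega y}\big)+b_\xi(y).
\end{equation}
Here $b_\xi$ has frequencies $0,\pm\omega_1,\pm\omega_2$, and the moduli of its coefficients sum to at most $\frac54\log2<1$. Thus $\beta b_\xi\in\cB$.

The four numbers $-\bar\xi(1+\gamma_\xi)$ lie within $\frac14$ of the four points $\pm1,\pm i$. Their convex hull therefore contains the centered disk of radius $\frac1{\sqrt2}-\frac14>\frac14$. Since $n\le2\omega$, we also have $A^2/32\ge\rme^{-L^2\omega}$. It follows that, for every phase $\vartheta$, the function
\begin{equation}\label{eq:atom}
y\mapsto\beta\rme^{-L^2\omega}\cos(\omega y+\vartheta)
\end{equation}
is $\beta$ times a convex combination of the $G_{w_\xi,P}$, minus an element of $\cB$.

\subsection{Superposition}
The set $\mathcal C=\cG(P)-\phi*\cB$ is convex and contains zero. It is closed in $C[-\sfR,\sfR]$, because $\cG(P)$ is closed and $\phi*\cB$ is compact. Since $\beta\le\epsilon/2$, the convolution of \eqref{eq:atom} with $\phi$ lies in $\mathcal C$ for every $\omega>1$. The same holds for $0\le\omega\le1$, since \eqref{eq:atom} and its negative then belong to $\cB$.

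A real potential can be written as $\lambda(y)=\int\cos(|\omega|y+\vartheta(\omega))\,|m|(\rmd\omega)$. If $\|\lambda\|_\star\le\beta$, it is therefore an average of functions \eqref{eq:atom} and of zero. Hence $\phi*\lambda\in\mathcal C$, which is the claim.

\end{document}
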